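\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fh}{\widehat F}
\newcommand{\wt}{\widetilde w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Generalization and Stability of Interpolating Neural Networks\\ via Secant Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the training and generalization bounds of Taheri and Thrampoulidis for shallow neural-network classifiers. Their result says that if training loss $1/T$ is attainable within distance $g$ of initialization, then $\Omega(g^4)$ neurons suffice for $T$ steps of gradient descent on $n$ samples to reach training loss $O(g^2/T)$ and expected generalization gap $O(g^2/n)$. Our proof rests on one observation: at any two given weight vectors, the network coincides with an affine model. The loss of that model is convex, and at each of the two points its gradient differs from the true gradient by at most a multiple of the loss at that point. One induction then bounds the training loss, and one recursion bounds the generalization gap. The argument needs no eigenvalue analysis of the objective, no local quasi-convexity, and no a priori bound on the distance between neighboring trajectories. It gives the original theorems in full, with smaller constants and fewer hypotheses.
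\end{abstract}

\section{Introduction}

A neural network trained by gradient descent (GD) can fit its training set and still predict well on new data. For classification, this can be proved at modest widths. Ji and Telgarsky \cite{JT} and Chen et al.\ \cite{CCZG} showed that polylogarithmically many ReLU neurons suffice when the data are separated by the neural tangent kernel (NTK). For smooth activations, Taheri and Thrampoulidis \cite{TT} used algorithmic stability to obtain expected test loss $\tilde O(1/n)$ at polylogarithmic width. Their general bounds have the same form as those for linear logistic regression, although the objective is not convex.

The proof in \cite{TT} bounds the negative curvature of the training loss by a small multiple of the loss itself. Comparing two weight vectors then requires control of the loss on the whole segment between them. This control comes from a generalized local quasi-convexity property. That property holds only on short segments, so the points being compared must first be shown to be close.

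In this paper, we prove the same theorems without evaluating the loss inside the segment. Given two weight vectors, we replace the network by an affine function of the weights whose slope is the network's average gradient between them. We call this the \emph{secant linearization}. It is exact at both endpoints, and its training loss is convex. The two inequalities behind the usual convex analysis of GD, the tangent inequality and non-expansiveness of a gradient step, therefore transfer to the network. Their error terms involve only the losses at the endpoints, and they hold at every width and every distance. The rest of the proof follows standard lines, for which Section~\ref{sec:prior} gives the sources.

Theorems~\ref{thm:train}--\ref{thm:genIP} below imply the theorems with the same numbers in the arXiv version of \cite{TT}. Their complete proofs, in Appendices~\ref{app:secant}--\ref{app:gen}, use only calculus and the symmetry of an i.i.d.\ sample.

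\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or operator norm. Gradients are taken in the weights. Logarithms are natural, and $\tilde O(\cdot)$ suppresses logarithmic factors.

\section{Problem Setup}\label{sec:setup}

We work in the setting of \cite{TT}. The network has $m$ neurons, fixed signs $a_j\in\{\pm1\}$ and trainable weights $w=(w^1,\dots,w^m)\in\R^{md}$:
\[
\Phi(w,x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(\ip{w^j}{x}).
\]
An example $z=(x,y)$ has margin $\phi_z(w):=y\Phi(w,x)$ and loss $F_z(w):=f(\phi_z(w))$. For an i.i.d.\ sample $S=(z_1,\dots,z_n)$ from a distribution $\mathcal D$, the training and test losses are
\[
\Fh(w):=\frac1n\sum_{i=1}^nF_{z_i}(w),\qquad F(w):=\E_{z\sim\mathcal D}[F_z(w)].
\]

\begin{ass}[Bounded features]\label{ass:data}
The distribution $\mathcal D$ is supported on $\{x\in\R^d:\|x\|\le R\}\times\{\pm1\}$.
\end{ass}

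\begin{ass}[Lipschitz and smooth activation]\label{ass:act}
The bounds $|\sigma'|\le\ell$ and $|\sigma''|\le L$ hold on $\R$.
\end{ass}

\begin{ass}[Convex, Lipschitz and smooth loss]\label{ass:loss}
The function $f:\R\to\R_+$ has $|f'|\le1$ and $0\le f''\le1$.
\end{ass}

\begin{ass}[Self-bounded loss]\label{ass:self}
The bound $|f'|\le f$ holds on $\R$.
\end{ass}

The constants of the loss are normalized to one, as in \cite{TT}. The main example is the logistic loss $f(u)=\log(1+e^{-u})$. Put
\[
G:=\ell R,\qquad \kappa:=\frac{LR^2}{\sqrt m},\qquad L_{\Fh}:=G^2+\kappa .
\]
The $j$th block of $\nabla\phi_z(w)$ is $ya_j\sigma'(\ip{w^j}{x})x/\sqrt m$. It has norm at most $G/\sqrt m$ and is a $\kappa$-Lipschitz function of $w^j$. Summing squares over the blocks gives
\begin{equation}\label{eq:model}
\|\nabla\phi_z(w)\|\le G,\qquad \|\nabla\phi_z(u)-\nabla\phi_z(v)\|\le\kappa\|u-v\|.
\end{equation}
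Since $\nabla F_z=f'(\phi_z)\nabla\phi_z$, we obtain
\begin{equation}\label{eq:grad}
\|\nabla F_z\|\le G\min\{1,F_z\},\qquad \|\nabla\Fh\|\le G\min\{1,\Fh\}.
\end{equation}
The factor $f'(\phi_z)$ is $G$-Lipschitz and at most one in absolute value, so $\nabla F_z$ and $\nabla\Fh$ are $L_{\Fh}$-Lipschitz. This is the same smoothness parameter as in \cite{TT}.

\section{Main Results}\label{sec:main}

Assumptions~\ref{ass:data}--\ref{ass:self} are in force throughout. Fix an initialization $w_0$, a horizon $T\ge1$ and a step-size $0<\eta\le1/L_{\Fh}$, none of which depends on $S$. The GD iterates are
\[
w_{t+1}=w_t-\eta\nabla\Fh(w_t).
\]

\subsection{Key properties}

The next lemma is the only tool we need to handle non-convexity. We state it for the partial sums $\Fh_I:=\frac1n\sum_{i\in I}F_{z_i}$, because the stability argument applies it to the examples shared by two samples.

\begin{lemma}[Two-point inequalities]\label{lem:key}
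For every $I\subseteq[n]$ and all $u,v\in\R^{md}$,
\begin{align}
\ip{\nabla\Fh_I(v)}{u-v}&\le\Fh_I(u)-\Fh_I(v)+\frac\kappa2\,\Fh_I(v)\,\|u-v\|^2,\label{eq:tangent}\\
\big\|\big(u-\eta\nabla\Fh_I(u)\big)-\big(v-\eta\nabla\Fh_I(v)\big)\big\|
&\le\Big(1+\frac{\eta\kappa}2\big(\Fh_I(u)+\Fh_I(v)\big)\Big)\|u-v\|.\label{eq:expand}
\end{align}
\end{lemma}

For $\kappa=0$ these are the familiar inequalities for smooth convex functions. There is no condition relating $m$ to $\|u-v\|$.

\subsection{Training loss}

We measure a reference point $w$, which may depend on the sample, by
\[
B(w):=\|w-w_0\|^2+2\eta T\,\Fh(w).
\]
Both general bounds use the same width condition:
\begin{equation}\label{eq:width}
m\ge36L^2R^4B(w)^2,\qquad\text{that is,}\qquad \kappa B(w)\le\tfrac16 .
\end{equation}

\begin{theorem}[Training loss -- General bound]\label{thm:train}
If $w$ satisfies \eqref{eq:width}, then
\[
\Fh(w_T)\le\frac1T\sum_{t=1}^T\Fh(w_t)\le\frac1T\sum_{t=0}^{T-1}\Fh(w_t)\le\frac{6B(w)}{5\eta T},
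\qquad \max_{t\in[T]}\|w_t-w_0\|\le2\sqrt{B(w)}.
\]
\end{theorem}

To recover \cite[Theorem 2]{TT}, write $D=\|w-w_0\|$. That theorem assumes
\begin{equation}\label{eq:old}
D^2\ge\max\{\eta T\Fh(w),\,\eta\Fh(w_0)\}
\end{equation}
and $m\ge18^2L^2R^4D^4$. It bounds the average loss by $2\Fh(w)+5D^2/(2\eta T)$ and the distance from initialization by $4D$. Under its hypotheses $B(w)\le3D^2$, so \eqref{eq:width} holds, and our bounds satisfy
\[
\frac{6B(w)}{5\eta T}=\frac{12}5\Fh(w)+\frac{6D^2}{5\eta T}\le2\Fh(w)+\frac{8D^2}{5\eta T},
\qquad 2\sqrt{B(w)}\le2\sqrt3\,D\le4D.
\]
The condition on $\Fh(w_0)$ is not used.

For interpolating networks, the reference point comes from the realizability condition of \cite{TT}. We need it only at accuracy $1/T$.

\begin{ass}[Realizability]\label{ass:real}
There is a deterministic number $g(1/T)$ such that almost every sample admits a $w$ with $\Fh(w)\le1/T$ and $\|w-w_0\|\le g(1/T)$.
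\end{ass}

\begin{theorem}[Training loss under interpolation]\label{thm:trainIP}
Under Assumption~\ref{ass:real}, suppose $\eta\le g(1/T)^2$ and $m\ge18^2L^2R^4g(1/T)^4$. Then, almost surely,
\[
\Fh(w_T)\le\frac2T+\frac{8\,g(1/T)^2}{5\eta T},\qquad \max_{t\in[T]}\|w_t-w_0\|\le2\sqrt3\,g(1/T).
\]
\end{theorem}

In \cite{TT}, the function $g$ is decreasing and $\eta\le\min\{1/L_{\Fh},\,g(1)^2,\,g(1)^2/\Fh(w_0)\}$. This implies our condition on the step-size.

\subsection{Generalization}

Expectations in the following statements are over $S$.

\begin{theorem}[Generalization gap -- General bound]\label{thm:gen}
Suppose that almost every sample admits a $w$ satisfying \eqref{eq:width}. Then
\[
\E\big[F(w_T)-\Fh(w_T)\big]\le\frac{5\ell^2R^2}{2n}\,\E\Big[\eta\sum_{t=0}^{T-1}\Fh(w_t)\Big]\le\frac{3\ell^2R^2}{n}\,\E\Big[\inf_wB(w)\Big].
\]
\end{theorem}

Theorem 4 of \cite{TT} takes a sample-dependent $w$ that almost surely satisfies \eqref{eq:old} and $m\ge64^2L^2R^4D^4$. As shown above, \eqref{eq:width} then holds, and it would still hold with $18$ in place of $64$. Our bound is thus at most
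\[
\frac{\ell^2R^2}{n}\,\E\big[6\eta T\Fh(w)+3D^2\big]\le\frac{8\ell^2R^2}{n}\,\E\big[\eta T\Fh(w)+2D^2\big],
\]
and the right-hand side is the bound of \cite{TT}.

\begin{theorem}[Generalization gap under interpolation]\label{thm:genIP}
Under the hypotheses of Theorem~\ref{thm:trainIP},
\[
\E\big[F(w_T)-\Fh(w_T)\big]\le\frac{9\ell^2R^2\,g(1/T)^2}{n}.
\]
\end{theorem}

The corresponding statement in \cite{TT} has $24$ in place of $9$, and $64^2$ in place of $18^2$ in the width.

\section{On NTK-Separable Data}\label{sec:ntk}

The guarantee at polylogarithmic width follows from the choice of reference point made in \cite[Proposition 6]{TT}.

\begin{ass}[NTK margin and bounded initial output]\label{ass:ntk}
There are constants $0<\gamma\le1\le C$ such that almost every sample admits a unit vector $w^\star$ with
\[
\ip{\nabla\phi_{z_i}(w_0)}{w^\star}\ge\gamma\quad\text{and}\quad|\phi_{z_i}(w_0)|\le C\qquad\text{for all }i\in[n].
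\]
\end{ass}

The normalization $\gamma\le1\le C$ can be arranged by decreasing $\gamma$ and increasing $C$. It is also used in the proof of \cite[Corollary 6.1]{TT}.

\begin{corollary}[Bounds under an NTK margin]\label{cor:ntk}
Let $f$ be the logistic loss, let Assumption~\ref{ass:ntk} hold, and put $\rho:=(2C+\log T)/\gamma$. If $\eta\le\min\{3,1/L_{\Fh}\}$ and $m\ge18^2L^2R^4\rho^4$, then
\[
\Fh(w_T)\le\frac{18\rho^2}{5\eta T}\quad\text{almost surely},\qquad
\E\big[F(w_T)-\Fh(w_T)\big]\le\frac{9\ell^2R^2\rho^2}{n}.
\]
\end{corollary}

Take $T=n$ and treat $\eta,C,\ell,L,R$ as constants. A width of order $\gamma^{-4}\log^4n$ then gives expected test loss $O(\log^2n/(\gamma^2n))$.

\section{Proof Sketches}\label{sec:sketch}

\subsection{Secant linearization}
Fix $u$ and $v$. Replace each margin by the affine function that agrees with it at $v$ and whose slope is its average gradient between $v$ and $u$. This function also agrees with the margin at $u$. Hence, at either endpoint, the true and linearized losses evaluate $f'$ at the \emph{same} argument. Their gradients differ only by this value of $f'$ times a slope error of at most $\frac\kappa2\|u-v\|$. Since $|f'|\le f$ and the linearized loss is convex, Lemma~\ref{lem:key} follows.

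\subsection{Training loss}
Expand $\|w_{t+1}-w\|^2$ and apply \eqref{eq:tangent}. Non-convexity costs $\kappa\|w_t-w\|^2\,\eta\Fh(w_t)$, while the step makes progress $\eta\Fh(w_t)$. The cost is at most one sixth of the progress as long as $\|w_t-w\|^2\le B(w)$. One induction therefore bounds the distance and the cumulative loss together.

\subsection{Generalization gap}
Run GD on two samples that differ in one example. By \eqref{eq:expand}, the total expansion is at most the exponential of $\kappa/2$ times the sum of the two cumulative losses $\eta\sum_t\Fh(w_t)$. Theorem~\ref{thm:train} makes this at most $e^{1/5}$. The changed example perturbs each step by at most $\eta G/n$ times its own loss, and by symmetry this loss has the same mean as the training loss.

\section{Prior Works}\label{sec:prior}

\noindent\textbf{Stability of GD for convex losses.} The replace-one identity for the expected generalization gap is classical \cite{BE}. Hardt, Recht and Singer \cite{HRS} introduced the coupling of gradient trajectories through expansiveness bounds. Lei and Ying \cite{LY} bounded on-average stability by the training losses along the trajectory, and Schliserman and Koren \cite{SK} developed this for self-bounded losses and separable data. Appendix~\ref{app:gen} follows this scheme.

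\medskip
\noindent\textbf{Stability of GD in neural networks.} The works \cite{RR,RK,LJY} use lower bounds on the Hessian of the objective to prove stability at polynomial width. The theorems we reprove are due to Taheri and Thrampoulidis \cite{TT}. So is the insight that self-boundedness lets the cumulative training loss control the total expansion. Their approach was extended to multi-head attention \cite{DGTT} and to deep networks \cite{TTM}. Related bounds for Kolmogorov--Arnold networks appear in \cite{WZLK,WZLLK}, and $B(w)$ is the reference-point complexity of \cite{WZLK}. Appendix~\ref{app:compare} compares the arguments.

\medskip
\noindent\textbf{Convergence of GD and linearization.} The potential in Appendix~\ref{app:train}, and the bound on the squared gradient by the loss, are those used by Ji and Telgarsky \cite{JT} for ReLU networks; see also \cite{CCZG}. Inequality \eqref{eq:tangent} is a form of the standard weak convexity of a convex function composed with a smooth map \cite{DP}, with $|f'|$ at the base point in place of a global Lipschitz constant. Averaging the Jacobian along a segment is also a known device: Oymak and Soltanolkotabi \cite{OS} use it to follow least-squares residuals from one iterate to the next. Our contribution is to use it to build a convex objective that is exact at two arbitrary points. This yields \eqref{eq:expand}, which we have not seen in earlier work.

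\medskip
\noindent\textbf{Uniform convergence.} Ji and Telgarsky \cite{JT} remark that the smoothness-based bounds of \cite{SST} give a $\tilde O(1/n)$ rate, at the price of large constants. Lei et al.\ \cite{LWYZ} obtain a nearly optimal rate of order $1/(\gamma^2n)$ for shallow ReLU networks through refined Rademacher estimates. These methods cover a non-smooth activation, which ours does not. Their conclusions are risk bounds up to logarithmic factors, whereas Theorem~\ref{thm:gen} bounds the expected gap with no additional logarithm.

\section{Conclusions}

The analysis of GD compares only two points at a time: an iterate with a reference point, or an iterate with its counterpart on a neighboring sample. A convex objective that is exact at those two points is enough to recover the bounds of \cite{TT}. The structure of the network enters through \eqref{eq:model}, so the argument applies to other models with a bounded, Lipschitz gradient. For deep networks such bounds hold only near initialization, and one would also have to keep the iterates in that region.

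\begin{thebibliography}{99}\small

\bibitem{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.

\bibitem{CCZG} Z.~Chen, Y.~Cao, D.~Zou and Q.~Gu. How much over-parameterization is sufficient to learn deep ReLU networks? \emph{ICLR}, 2021.

\bibitem{DGTT} P.~Deora, R.~Ghaderi, H.~Taheri and C.~Thrampoulidis. On the optimization and generalization of multi-head attention. \emph{TMLR}, 2024. arXiv:2310.12680.

\bibitem{DP} D.~Drusvyatskiy and C.~Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Mathematical Programming}, 178:503--558, 2019.

\bibitem{HRS} M.~Hardt, B.~Recht and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.

\bibitem{JT} Z.~Ji and M.~Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020. arXiv:1909.12292.

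\bibitem{LJY} Y.~Lei, R.~Jin and Y.~Ying. Stability and generalization analysis of gradient methods for shallow neural networks. \emph{NeurIPS}, 2022.

\bibitem{LWYZ} Y.~Lei, P.~Wang, Y.~Ying and D.-X.~Zhou. Optimization and generalization of gradient descent for shallow ReLU networks with minimal width. \emph{JMLR}, 27(34):1--35, 2026.

\bibitem{LY} Y.~Lei and Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. \emph{ICML}, 2020.

\bibitem{OS} S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? \emph{ICML}, 2019. arXiv:1812.10004.

\bibitem{RK} D.~Richards and I.~Kuzborskij. Stability \& generalisation of gradient descent for shallow neural networks without the neural tangent kernel. \emph{NeurIPS}, 2021.

\bibitem{RR} D.~Richards and M.~Rabbat. Learning with gradient descent and weakly convex losses. \emph{AISTATS}, 2021.

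\bibitem{SK} M.~Schliserman and T.~Koren. Stability vs implicit bias of gradient methods on separable data and beyond. \emph{COLT}, 2022.

\bibitem{SST} N.~Srebro, K.~Sridharan and A.~Tewari. Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010.

\bibitem{TT} H.~Taheri and C.~Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. \emph{JMLR}, 25(156):1--41, 2024. Statement numbers refer to arXiv:2302.09235.

\bibitem{TTM} H.~Taheri, C.~Thrampoulidis and A.~Mazumdar. Sharper guarantees for learning neural network classifiers with gradient methods. \emph{ICLR}, 2025. arXiv:2410.10024.

\bibitem{WZLK} P.~Wang, J.~Zhou, P.~Liznerski and M.~Kloft. Optimization, generalization and differential privacy bounds for gradient descent on Kolmogorov--Arnold networks. \emph{ICML}, 2026. arXiv:2601.22409.

\bibitem{WZLLK} P.~Wang, J.~Zhou, P.~Liznerski, Y.~Lei and M.~Kloft. Learning theory of mini-batch SGD for two-layer Kolmogorov--Arnold networks. arXiv:2612.39443, 2026.

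\end{thebibliography}

\appendix

\section{Secant Linearization}\label{app:secant}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $\phi_i=\phi_{z_i}$ and define
\[
s_i:=\int_0^1\nabla\phi_i\big(v+\alpha(u-v)\big)\,d\alpha,\qquad
H(w):=\frac1n\sum_{i\in I}f\big(\phi_i(v)+\ip{s_i}{w-v}\big).
\]
Since $\|s_i\|\le G$ and $0\le f''\le1$, we have $0\preceq\nabla^2H\preceq G^2\,\mathrm{Id}$.

Let $p\in\{u,v\}$. The fundamental theorem of calculus gives $\phi_i(v)+\ip{s_i}{p-v}=\phi_i(p)$, so $H(p)=\Fh_I(p)$. The mean distance from $p$ to a point of the segment is $\|u-v\|/2$, so \eqref{eq:model} gives $\|\nabla\phi_i(p)-s_i\|\le\frac\kappa2\|u-v\|$. Using $|f'|\le f$, we get
\begin{equation}\label{eq:error}
\|\nabla\Fh_I(p)-\nabla H(p)\|=\Big\|\frac1n\sum_{i\in I}f'(\phi_i(p))\big(\nabla\phi_i(p)-s_i\big)\Big\|\le\frac\kappa2\,\Fh_I(p)\,\|u-v\|.
\end{equation}

The function $H$ is convex, and $\|\mathrm{Id}-\eta\nabla^2H\|\le1$ because $\eta G^2\le1$. Therefore
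\[
\ip{\nabla H(v)}{u-v}\le\Fh_I(u)-\Fh_I(v),\qquad
\big\|\big(u-\eta\nabla H(u)\big)-\big(v-\eta\nabla H(v)\big)\big\|\le\|u-v\|.
\]
Replacing $\nabla H$ by $\nabla\Fh_I$ in these two inequalities, at the cost given in \eqref{eq:error}, yields \eqref{eq:tangent} and \eqref{eq:expand}.
\end{proof}

\section{Training Loss Analysis}\label{app:train}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Let $r_t:=\|w_t-w\|^2$. By \eqref{eq:grad}, $\eta\|\nabla\Fh\|^2\le\eta G^2\Fh\le\Fh$. Together with \eqref{eq:tangent} for $I=[n]$, this gives
\begin{align*}
r_{t+1}&=r_t+2\eta\ip{\nabla\Fh(w_t)}{w-w_t}+\eta^2\|\nabla\Fh(w_t)\|^2\\
&\le r_t+2\eta\Fh(w)-(1-\kappa r_t)\,\eta\Fh(w_t).
\end{align*}
We claim that for $0\le t\le T$,
\begin{equation}\label{eq:potential}
r_t+\frac56\,\eta\sum_{k=0}^{t-1}\Fh(w_k)\le r_0+2\eta t\,\Fh(w).
\end{equation}
This is an equality at $t=0$. If it holds at some $t<T$, then $r_t\le B(w)$, so $1-\kappa r_t\ge5/6$ by \eqref{eq:width}. The one-step bound then gives it at $t+1$.

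The right-hand side of \eqref{eq:potential} is at most $B(w)$. Hence
\[
\eta\sum_{t=0}^{T-1}\Fh(w_t)\le\frac65B(w),\qquad \|w_t-w_0\|\le\sqrt{r_t}+\sqrt{r_0}\le2\sqrt{B(w)}.
\]
The other two inequalities of the theorem hold because the loss is non-increasing. Indeed, $\nabla\Fh$ is $L_{\Fh}$-Lipschitz, so $\Fh(w_{t+1})\le\Fh(w_t)-\eta(1-\eta L_{\Fh}/2)\|\nabla\Fh(w_t)\|^2\le\Fh(w_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trainIP}]
Write $g=g(1/T)$. The point in Assumption~\ref{ass:real} has $B(w)\le g^2+2\eta\le3g^2$, so it satisfies \eqref{eq:width}. Apply Theorem~\ref{thm:train} and use $\frac65(g^2+2\eta)\le2\eta+\frac85g^2$.
\end{proof}

\section{Generalization Analysis}\label{app:gen}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\Lambda:=\eta\sum_{t=0}^{T-1}\Fh(w_t)$. Condition \eqref{eq:width} persists when $B(w)$ decreases, so Theorem~\ref{thm:train} gives, almost surely,
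\begin{equation}\label{eq:Lambda}
\Lambda\le\frac65\inf_wB(w)\qquad\text{and}\qquad\kappa\Lambda\le\frac15 .
\end{equation}
The infimum can be taken over rational $w$, so it is measurable. The first bound proves the second inequality of the theorem.

Form $\widetilde S$ from $S$ by replacing $z_1$ with an independent draw $\tilde z_1\sim\mathcal D$. Let $\wt_t$ and $\widetilde\Lambda$ be the iterates and cumulative training loss of GD on $\widetilde S$. The two samples have the same law, so $\kappa\widetilde\Lambda\le1/5$ almost surely as well. By \eqref{eq:grad} every step has length at most $\eta G$, so all random variables below are bounded.

Each $w_t$ is a symmetric function of $S$, and $z_1$ is independent of $\widetilde S$. Thus
\begin{equation}\label{eq:sym}
\E F_{z_1}(w_t)=\E F_{\tilde z_1}(\wt_t)=\E\Fh(w_t),\qquad \E F_{z_1}(\wt_T)=\E F(w_T).
\end{equation}
Put $\delta_t:=\|w_t-\wt_t\|$. Since $F_{z_1}$ is $G$-Lipschitz,
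\begin{equation}\label{eq:gap}
\E\big[F(w_T)-\Fh(w_T)\big]=\E\big[F_{z_1}(\wt_T)-F_{z_1}(w_T)\big]\le G\,\E\delta_T.
\end{equation}

Apply \eqref{eq:expand} to the shared examples $I=\{2,\dots,n\}$, and \eqref{eq:grad} to $z_1$ and $\tilde z_1$. This gives
\[
\delta_{t+1}\le(1+\beta_t)\,\delta_t+\frac{\eta G}{n}\big(F_{z_1}(w_t)+F_{\tilde z_1}(\wt_t)\big),
\qquad\beta_t:=\frac{\eta\kappa}{2}\big(\Fh_I(w_t)+\Fh_I(\wt_t)\big).
\]
Because $f\ge0$, the function $\Fh_I$ is at most the training loss of either sample. So $\sum_{t<T}\beta_t\le\frac\kappa2(\Lambda+\widetilde\Lambda)\le\frac15$, and $\prod_{t<T}(1+\beta_t)\le e^{1/5}\le\frac54$. Unrolling from $\delta_0=0$, we find
\[
\delta_T\le\frac{5\eta G}{4n}\sum_{t=0}^{T-1}\big(F_{z_1}(w_t)+F_{\tilde z_1}(\wt_t)\big).
\]
By \eqref{eq:sym}, $\E\delta_T\le\frac{5G}{2n}\E\Lambda$. Substituting this in \eqref{eq:gap} finishes the proof.
\end{proof}

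\begin{proof}[Proof of Theorem~\ref{thm:genIP}]
As in the proof of Theorem~\ref{thm:trainIP}, almost every sample admits a $w$ that satisfies \eqref{eq:width} and has $B(w)\le3g(1/T)^2$. Apply Theorem~\ref{thm:gen}.
\end{proof}

\section{Proof for Section~\ref{sec:ntk}}

\begin{proof}[Proof of Corollary~\ref{cor:ntk}]
Take $w=w_0+\rho w^\star$. The width condition says $\kappa\rho^2\le1/18$, so \eqref{eq:model} gives
\[
\phi_{z_i}(w)\ge-C+\gamma\rho-\frac{\kappa\rho^2}{2}\ge C+\log T-\frac1{36}\ge\log T .
\]
Since $f(u)\le e^{-u}$, Assumption~\ref{ass:real} holds with $g(1/T)=\rho$. Also $\eta\le3<\rho^2$. Theorems~\ref{thm:trainIP} and~\ref{thm:genIP} now give both claims, using $2/T\le2\rho^2/(\eta T)$ for the first.
\end{proof}

\section{Technical comparison with the closest proofs}\label{app:compare}

The proof in \cite{TT} starts from $\lambda_{\min}(\nabla^2\Fh)\ge-\kappa\Fh$. Taylor's theorem and a case analysis of the extreme eigenvalues give analogues of \eqref{eq:tangent} and \eqref{eq:expand} whose errors contain the maximum of $\Fh$ on the segment $[u,v]$. A separate argument at an interior maximizer proves generalized local quasi-convexity:
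\[
\max_{[u,v]}\Fh\le\frac{\max\{\Fh(u),\Fh(v)\}}{1-\kappa\|u-v\|^2/2}\qquad\text{if }\kappa\|u-v\|^2<2.
\]
The distance restriction then affects both halves of the proof. For training, a regret bound is proved under a hypothesis on the distances $\|w_t-w\|$, and an induction that invokes this regret bound verifies the hypothesis. For stability, the full trajectory and the leave-one-out trajectories must first be confined to a common ball. The stability theorem therefore has two width conditions, one for the radius and one for the cumulative loss.

Lemma~\ref{lem:key} replaces the eigenvalue bounds, the case analysis and the quasi-convexity proposition by the single estimate \eqref{eq:error}. The training analysis becomes the one invariant \eqref{eq:potential}. The stability recursion needs only the cumulative loss bound \eqref{eq:Lambda}, and makes no use of the radius bound or of the descent property.

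The later analyses we know also work through the curvature of the objective. Self-bounded weak convexity underlies \cite{DGTT}, and \cite{TTM} invokes generalized local quasi-convexity. The paper \cite{WZLK} controls Hessian eigenvalues by a double induction, and \cite{WZLLK} combines trajectory localization with a localized stability argument. These papers treat architectures without global bounds such as \eqref{eq:model}, and in the last case stochastic gradients, so part of their work addresses difficulties that do not arise here.

\end{document}
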